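# A SHORT PROOF OF THE MEAN SQUARE ERROR BOUND IN BIVARIATE NATURAL SPLINE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

This report gives a short, self-contained proof of the error bound for the bivariate density estimate of Kuhn [1]. The estimate is built in three steps.

(a) Draw $n$ independent observations from a density $f$ on the unit square, and cut the square into equal rectangles with sides $h_1$ and $h_2$.

(b) Require the integral of the estimate over each rectangle to equal the fraction of the sample which falls there.

(c) Among functions $g$ meeting this requirement, with marginals $g_1$ and $g_2$, let $\hat f$ minimize

$$J(g)=\int (g_1')^2+\int (g_2')^2+\iint g_{xy}^2 .$$

Suppose that $f$ is absolutely continuous on the square and that $\|f\|^2=1+J(f)$ is finite. We prove that at every point of the square

$$E|\hat f(x,y)-f(x,y)|^2\le \frac49(h_1+h_2)\|f\|^2+\frac{108\,\|f\|}{nh_1h_2}.$$

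This is Theorem 4.1 of [1], under the same hypotheses, with $4/9$ and $108$ in place of $1$ and $3\cdot13^4$. A suitable grid then gives a mean square error of order at most $n^{-1/3}$. The proof uses no spline equations, matrices or decay estimates. It rests on one elementary inequality and on a comparison of the minimizer with a row of parabolic arches.

## Introduction

The proof occupies three sections. The first states the minimization problem and proves two facts of calculus. The second solves the problem by products of functions of one variable. The third bounds the bias and the variance, and ends with the two main theorems, which contain Theorems 4.1 and 4.2 of [1]. An appendix, on which these theorems do not depend, treats two other statements in the abstract of [1]. It recovers the description of the estimate as a natural bicubic spline. It also shows that the rate $n^{-1/3}$, printed there for the unsquared error, is false in that form and must be read with a square, as it is in the theorems of [1].

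Spline smoothing of histograms goes back to Boneva, Kendall and Stefanov [2] and to Schoenberg and de Boor [3]. Wahba [4] obtained mean square error rates in one variable. The bivariate proof in [1] computes a reproducing kernel and expresses the estimate through inverse Gram matrices. Its main estimate, a geometric decay of the resulting weights ([1], Lemma 4.5), is imported from an earlier report [5], as is the argument for the univariate bias bound.

The shortest alternative known to us follows the textbook treatment of cubic splines (de Boor [6]; see also [7]). One identifies the minimizer as a spline, derives its tridiagonal equations and end conditions, bounds their solution by diagonal dominance, and then bounds the polynomial pieces between the knots. A recent study of a related estimate [8] works instead with an explicit cardinal spline and its decay.

Each of these routes yields a bound on the sum of the *absolute values* of the weights. The variance requires only the sum of their *squares*, and that sum can be bounded directly from the minimum property, without finding the weights. This is done in Lemma 3.1, which replaces all of the spline calculations.

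The device of comparing a minimum norm interpolant with bump functions is known in kernel interpolation. The closest work is that of De Marchi and Schaback [9] on point data; see also [10]. Our contribution is to apply it to cell integrals and so obtain Kuhn's variance bound. The remaining ideas are older. Products of reproducing kernels are due to Aronszajn [11] and are used in [1]. Lemma 1.2 is the familiar $L^2$ form of Ostrowski's inequality. The orthogonal splitting of the bias is that of [1], Lemma 4.4, where it is credited to Wahba. All of these steps are proved below, using only calculus, Fubini's theorem and elementary Hilbert space theory.

## The Minimization Problem and Its Reproducing Kernel

Let $D=[0,1]^2$. Integrals without limits are taken over $[0,1]$ or $D$, and $\|\cdot\|_2$ is the $L^2$ norm. Let $H$ be the space of functions

$$g(x,y)=g(0,0)+\int_0^x a+\int_0^y b+\int_0^x\!\!\int_0^y c,\qquad a,b\in L^2(0,1),\quad c\in L^2(D). \tag{1.1}$$

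Here $g_{xy}=c$, and the marginals $g_1(x)=\int g(x,y)\,dy$ and $g_2(y)=\int g(x,y)\,dx$ have derivatives

$$g_1'(x)=a(x)+\int(1-y)c(x,y)\,dy,\qquad g_2'(y)=b(y)+\int(1-x)c(x,y)\,dx. \tag{1.2}$$

Give $H$ the symmetric bilinear form determined by

$$\langle g,g\rangle=\|g\|^2=\Big(\iint g\Big)^2+J(g). \tag{1.3}$$

**Remark** In [1], equations (1.3) and (1.4), the space is described through $G(x,y)=\int_0^x\int_0^y g$. The function $g$ is required to be absolutely continuous, that is, of the form (1.1) with integrable $a,b,c$, and to have $g_1',g_2',c$ square integrable. By (1.2), this says exactly that $g\in H$. The norms also agree, so our $\|f\|$ is the quantity written $\|F\|$ in [1].

Throughout, the $n$ observations are independent, with a density $f$ which vanishes outside $D$ and belongs to $H$ on $D$. Fix positive integers $\ell_1,\ell_2$ and put

$$h_1=1/\ell_1,\quad h_2=1/\ell_2,\quad I_i=[(i-1)h_1,ih_1],\quad J_j=[(j-1)h_2,jh_2],\quad R_{ij}=I_i\times J_j .$$

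Let $\hat p_{ij}$ be the fraction of the observations in $R_{ij}$, and let $p_{ij}=E\hat p_{ij}=\iint_{R_{ij}}f$. With probability one no observation lies on a grid line. The estimate $\hat f$ is defined by the problem

$$\text{minimize } J(g)\text{ over } g\in H,\quad\text{subject to }\iint_{R_{ij}}g=\hat p_{ij}\text{ for all } i,j. \tag{1.4}$$

The constraints say that $G$ agrees with the empirical distribution function at the grid points, which is their form in [1]. They force $\iint g=1$, so we may minimize $\|g\|$ instead of $J(g)$.

The corresponding space in one variable is the space $W$ of absolutely continuous functions $u$ on $[0,1]$ with $u'\in L^2$, under the inner product

$$\langle u,v\rangle=\int u\int v+\int u'v'. \tag{1.5}$$

It is a Hilbert space, since $u\mapsto(\int u,u')$ is an isometry onto $\mathbb R\oplus L^2$. For $u,v\in W$, the function $(u\otimes v)(x,y)=u(x)v(y)$ has the form (1.1). The first lemma says that an inner product with it can be taken one variable at a time.

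**Lemma 1.1** Let $g\in H$ and $u,v\in W$. Then $g^v(x)=\langle g(x,\cdot),v\rangle$ defines an element of $W$, and

$$\langle g,u\otimes v\rangle=\langle g^v,u\rangle .$$

In particular, $\langle \tilde u\otimes\tilde v,u\otimes v\rangle=\langle\tilde u,u\rangle\langle\tilde v,v\rangle$ for $\tilde u,\tilde v\in W$.

**Proof** By (1.1), each $g(x,\cdot)$ is in $W$, and

$$g^v(x)=g_1(x)\int v+\int bv'+\int_0^x\!\!\int_0^1c(t,y)v'(y)\,dy\,dt .$$

Thus $g^v\in W$. Integrating with the help of (1.2), and differentiating, we get

$$\int g^v=\iint g\int v+\int g_2'v',\qquad (g^v)'(x)=g_1'(x)\int v+\int c(x,y)v'(y)\,dy .$$

Substitution in (1.5) gives the four terms of $\langle g,u\otimes v\rangle$.

QED

The next inequality will be used three times: to bound the density, the bias and the weights.

**Lemma 1.2** Let $u\in W$, and let $x$ lie in an interval $I\subset[0,1]$ of length $h>0$. Then

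$$\Big|u(x)-\frac1h\int_Iu\Big|\le\sqrt{h/3}\;\|u'\|_2 .$$

**Proof** Write $I=[\alpha,\beta]$. Integration by parts gives

$$hu(x)-\int_Iu=\int_\alpha^x(t-\alpha)u'(t)\,dt-\int_x^\beta(\beta-t)u'(t)\,dt .$$

The function multiplying $u'$ has squared $L^2$ norm $\big((x-\alpha)^3+(\beta-x)^3\big)/3\le h^3/3$. Apply the Cauchy–Schwarz inequality.

QED

Taking $I=[0,1]$ gives $|u(x)|\le|\int u|+\|u'\|_2/\sqrt3\le\sqrt{4/3}\,\|u\|$. By the Riesz representation theorem, there is $k_x\in W$ with

$$u(x)=\langle u,k_x\rangle\ \text{ for all }u\in W,\qquad \|k_x\|^2\le\tfrac43 . \tag{1.6}$$

Lemma 1.1 and the Cauchy–Schwarz inequality now give, for $g\in H$,

$$g(x,y)=\langle g,k_x\otimes k_y\rangle,\qquad |g(x,y)|\le\tfrac43\|g\|. \tag{1.7}$$

In particular, (1.3) defines a norm. No formula for $k_x$ will be needed.

## Product Form of the Estimate

Consider one axis, cut into intervals $I_1,\dots,I_\ell$ of length $h$. Let

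$$N=\Big\{u\in W:\int_{I_i}u=0\text{ for every }i\Big\}.$$

This subspace is closed by (1.6). Let $P$ be the orthogonal projection of $W$ onto $N^\perp$. Since $u-Pu\in N$, the projection preserves the integral over each interval.

On $I_i=[\alpha,\beta]$ place the arch $\phi_i(t)=6(t-\alpha)(\beta-t)/h^3$, and set $\phi_i=0$ elsewhere. Then $\phi_i\in W$, and

$$\int\phi_i=1,\qquad \|\phi_i'\|_2^2=12/h^3. \tag{2.1}$$

Define the *weights* $\lambda_i=P\phi_i$. For any $u\in W$, the function $u-\sum_i(\int_{I_i}u)\phi_i$ lies in $N$. Therefore

$$\int_{I_m}\lambda_i=\delta_{im},\qquad Pu=\sum_i\Big(\int_{I_i}u\Big)\lambda_i . \tag{2.2}$$

We write $N_1,P_1,\lambda_i$ for these objects on the first axis, and $N_2,P_2,\mu_j$ on the second.

**Proposition 2.1** Problem (1.4) has exactly one solution, namely

$$\hat f(x,y)=\sum_{i,j}\hat p_{ij}\,\lambda_i(x)\mu_j(y). \tag{2.3}$$

**Proof** By (2.2), this function meets the constraints. Any competitor has the form $\hat f+g$, where $g\in H$ has integral zero over every $R_{ij}$. For $v\in N_2^\perp$, equation (2.2) gives

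$$g^v(x)=\langle P_2g(x,\cdot),v\rangle=\sum_m\langle\mu_m,v\rangle\int_{J_m}g(x,y)\,dy,$$

so $g^v\in N_1$. Taking $v=\mu_j$ in Lemma 1.1, we find $\langle g,\lambda_i\otimes\mu_j\rangle=0$. Hence

$$\langle g,\hat f\rangle=0, \tag{2.4}$$

and $\|\hat f+g\|^2=\|\hat f\|^2+\|g\|^2$ exceeds $\|\hat f\|^2$ unless $g=0$.

QED

## Bounds on the Bias and the Variance

Fix $(x,y)\in D$. The mean square error is the squared bias plus the variance. We bound these in turn, add the bounds in Theorem 3.1, and choose the grid in Theorem 3.2.

**Proposition 3.1** $\quad|f(x,y)-E\hat f(x,y)|^2\le\frac49(h_1+h_2)\|f\|^2.$

**Proof** Put $r_1=k_x-P_1k_x\in N_1$ and $r_2=k_y-P_2k_y\in N_2$. Lemma 1.2, applied on an interval $I_i$ containing $x$, gives

$$\|r_1\|^2=\langle r_1,k_x\rangle=r_1(x)\le\sqrt{h_1/3}\,\|r_1\| .$$

Thus $\|r_1\|^2\le h_1/3$, and likewise $\|r_2\|^2\le h_2/3$.

By (2.2), $\langle u,P_1k_x\rangle=(P_1u)(x)=\sum_i\lambda_i(x)\int_{I_i}u$, and similarly on the second axis. Lemma 1.1 therefore gives

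$$\langle f,P_1k_x\otimes P_2k_y\rangle=\sum_{i,j}p_{ij}\lambda_i(x)\mu_j(y)=E\hat f(x,y).$$

Subtracting this from (1.7), we obtain

$$f(x,y)-E\hat f(x,y)=\langle f,\ r_1\otimes k_y+P_1k_x\otimes r_2\rangle .$$

The two products are orthogonal, because $r_1\perp P_1k_x$. By (1.6), their squared norms are at most $4h_1/9$ and $4h_2/9$. Apply the Cauchy–Schwarz inequality.

QED

The following lemma takes the place of the matrix and decay estimates.

**Lemma 3.1** On an axis with spacing $h$, the weights satisfy $\sum_i\lambda_i(x)^2\le9/h^2$ for every $x\in[0,1]$.

**Proof** Put $c_i=\lambda_i(x)$ and $\sigma=(\sum c_i^2)^{1/2}$. Consider the row of arches $w=\sum c_i\phi_i$ and its projection $u=Pw=\sum c_i\lambda_i$. We have $\|u\|\le\|w\|$ and $\int u=\int w$. As the arches do not overlap, (1.5) and (2.1) give

$$\|u'\|_2^2\le\|w'\|_2^2=12\sigma^2/h^3 .$$

Let $x\in I_m$. The mean of $u$ over $I_m$ is $c_m/h\le\sigma/h$. By Lemma 1.2,

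$$\sigma^2=u(x)\le\frac\sigma h+\sqrt{\frac h3}\sqrt{\frac{12}{h^3}}\;\sigma=\frac{3\sigma}h .$$

QED

**Proposition 3.2** $\quad\operatorname{Var}\hat f(x,y)\le\dfrac{108\,\|f\|}{nh_1h_2}.$

**Proof** By (2.3), $\hat f(x,y)$ is the average of $n$ independent copies of a variable which equals $\lambda_i(x)\mu_j(y)$ when the observation falls in $R_{ij}$. By (1.7), $p_{ij}\le\frac43\|f\|h_1h_2$. Bounding the variance by the second moment and using Lemma 3.1 on each axis, we get

$$\operatorname{Var}\hat f(x,y)\le\frac1n\sum_{i,j}p_{ij}\lambda_i(x)^2\mu_j(y)^2\le\frac{4\|f\|h_1h_2}{3n}\cdot\frac9{h_1^2}\cdot\frac9{h_2^2}.$$

QED

**Theorem 3.1** Let $\hat f$ be the estimate (1.4), formed from $n$ independent observations with density $f\in H$ on $D$. For all $n,\ell_1,\ell_2\ge1$ and all $(x,y)\in D$,

$$E|\hat f(x,y)-f(x,y)|^2\le\frac49(h_1+h_2)\|f\|^2+\frac{108\,\|f\|}{nh_1h_2}. \tag{3.1}$$

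**Proof** Add the bounds of Propositions 3.1 and 3.2.

QED

**Theorem 3.2** Under the same hypotheses, let $A\ge3888$, put $\eta=\big(A/(n\|f\|)\big)^{1/3}$, and take $\ell_1=\ell_2=\lceil1/\eta\rceil$. Then for all $(x,y)\in D$,

$$E|\hat f(x,y)-f(x,y)|^2\le\big(A\|f\|^5\big)^{1/3}\big/n^{1/3}. \tag{3.2}$$

**Proof** The right side equals $\eta\|f\|^2$. The common spacing $h$ is at most $\eta$, so the squared bias is at most $\frac89\eta\|f\|^2$. If $\eta\ge1$, there is a single rectangle and the variance is zero. If $\eta<1$, then $h\ge\eta/2$, and the variance is at most

$$\frac{432\|f\|}{n\eta^2}=\frac{432}A\,\eta\|f\|^2\le\frac19\eta\|f\|^2 .$$

QED

**Remark** The choice $A=3\cdot13^4$ gives Theorem 4.2 of [1], with the number of intervals rounded up to an integer. Substituting that spacing into Theorem 4.1 of [1] yields three times the bound printed in its equation (4.15). The smaller constants in (3.1) establish the bound as printed.

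**Remark** The rate does not require knowledge of $\|f\|$. With $\ell_1=\ell_2=\lceil n^{1/3}\rceil$, the right side of (3.1) is at most $\big(\frac89\|f\|^2+432\|f\|\big)n^{-1/3}$.

## Appendix

We first identify the estimate as a spline, which recovers Theorem 3.2 and Theorem 3.1 of [1]. The uniqueness argument is the usual one for tensor products (compare de Boor's appendix to [3]).

A *natural cubic spline* is a $C^2$ function on $[0,1]$, cubic on each grid interval, whose second derivative vanishes at $0$ and $1$. A *natural bicubic spline* is a function $G$, bicubic on each $R_{ij}$, with $\partial_x^p\partial_y^qG$ continuous for $p,q\le2$, and such that

(a) $G_{xx}=0$ at the grid points on the sides $x=0$ and $x=1$;

(b) $G_{yy}=0$ at the grid points on the sides $y=0$ and $y=1$;

(c) $G_{xxyy}=0$ at the four corners.

**Theorem A.1** The function $\hat F(x,y)=\int_0^x\int_0^y\hat f$ is the only natural bicubic spline which agrees with the empirical distribution function at all grid points. Moreover, $\hat f$ minimizes $\iint g_{xy}^2$ over $g\in H$ under the constraints of (1.4).

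**Proof** On one axis, let $S$ be the space of derivatives of natural cubic splines. Thus $u\in S$ when $u'$ is a continuous broken line on the grid which vanishes at $0$ and $1$, and $\dim S=\ell$. For $u\in S$ and $v\in N$ we have $\langle u,v\rangle=-\int u''v=0$, because $u''$ is constant on each interval. By (2.2), $\dim N^\perp=\ell$. Hence $S=N^\perp$.

By (2.3), $\hat F$ is therefore a linear combination of products of natural cubic splines, and so is a natural bicubic spline. It interpolates by (1.4).

A natural cubic spline which vanishes at every knot is zero, since its derivative lies in $N\cap N^\perp$. Let $G$ be the difference of two natural bicubic interpolants. This fact applies to each $G(\cdot,jh_2)$ by (a), and to $G_{yy}(\cdot,0)$ and $G_{yy}(\cdot,1)$ by (b) and (c). As all these functions vanish, it then applies to $G(x,\cdot)$ for every $x$. So $G=0$.

Finally, let $g\in H$ have integral zero over every rectangle. The same is true of $\tilde g=g-g_1\otimes1-1\otimes g_2$, whose marginals vanish. By (2.4), $0=\langle\tilde g,\hat f\rangle=\iint g_{xy}\hat f_{xy}$. Hence $\iint(\hat f_{xy}+g_{xy})^2\ge\iint\hat f_{xy}^2$.

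QED

The abstract of [1] displays the bound $E|f-\hat f|\le K/n^{1/3}$, uniformly on $D$, without the square which appears in its Theorem 4.2. The square cannot be omitted.

**Proposition A.1** The density $f(x,y)=\frac56(x^{2/3}+y^{2/3})$ belongs to $H$. For this density, no nonrandom choice of $\ell_1(n)$ and $\ell_2(n)$ gives $\sup_DE|\hat f-f|=O(n^{-1/3})$.

**Proof** We have $f\in H$ because $t^{-1/3}\in L^2(0,1)$. Suppose that $E|\hat f-f|\le Kn^{-1/3}$ on $D$ for all large $n$.

Let $\delta>0$ be the uniform distance on $[0,1]$ from $\frac56t^{2/3}$ to the polynomials of degree at most two. Since $\lambda_i\in S$, the function $E\hat f(\cdot,0)$ is such a polynomial on $[0,h_1]$. Rescaling gives $\delta h_1^{2/3}\le Kn^{-1/3}$. The same holds for $h_2$, so $h_1h_2=O(1/n)$.

Choose a rectangle $R_{ij}$ of largest probability $p$. Then $h_1h_2\le p\le\frac53h_1h_2=O(1/n)$. The probability $(1-p)^n$ that it is empty thus stays bounded away from zero for large $n$. On the other hand,

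$$p(1-p)^n\le E|\hat p_{ij}-p|\le\iint_{R_{ij}}E|\hat f-f|\le h_1h_2Kn^{-1/3}\le pKn^{-1/3},$$

which forces $(1-p)^n\to0$. This is a contradiction.

QED

## REFERENCES

(1) Kuhn, R. M. (1974). "Reproducing Kernel Hilbert Spaces Applied to Bivariate Natural Spline Density Estimation." Univ. of Wisconsin, Madison, Statistics Department Technical Report No. 435.

(2) Boneva, L., Kendall, D. and Stefanov, I. (1971). "Spline Transformations: Three New Diagnostic Aids for the Statistical Data-Analyst." J. Royal Statist. Soc., Series B. 33, 1-70.

(3) Schoenberg, I. J. (1973). "Splines and Histograms," with an appendix by C. de Boor. In Spline Functions and Approximation Theory. Meir, A. and Sharma, A., Editors. Birkhäuser, Basel.

(4) Wahba, G. (1975). "Interpolating Spline Methods for Density Estimation I. Equi-Spaced Knots." Ann. Statist. 3, 30-48.

(5) Kuhn, R. M. (1974). "Reproducing Kernels and Natural Spline Density Estimation." Univ. of Wisconsin, Madison, Statistics Department Technical Report No. 411. (Cited as described in [1].)

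(6) de Boor, C. (2001). A Practical Guide to Splines, revised edition. Springer, New York.

(7) Kounchev, O. and Render, H. (2020). "Error Bounds for Interpolation with Piecewise Exponential Splines of Order Two and Four." arXiv:2010.03355.

(8) Tenkorang, N., Ohene-Obeng, K. A. and Su, X. (2026). "Kernel Density Estimation and Convolution Revisited." arXiv:2510.19960, version of December 2026.

(9) De Marchi, S. and Schaback, R. (2010). "Stability of Kernel-Based Interpolation." Adv. Comput. Math. 32, 155-161.

(10) Fuselier, E., Hangelbroek, T., Narcowich, F. J., Ward, J. D. and Wright, G. B. (2012). "Localized Bases for Kernel Spaces on the Unit Sphere." arXiv:1205.3255.

(11) Aronszajn, N. (1950). "Theory of Reproducing Kernels." Trans. Amer. Math. Soc. 68, 337-404.
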